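# Singular Charts: Straightening the Uncertainty Regions of Rational and Analytic Maps near Typical Points

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Singular Charts and their Guarantees · 3 Two Examples · A Proofs

## Abstract

The uncertainty region of an estimate $x^\star$ consists of the inputs that a forward map $\Phi$ sends within $\varepsilon$ of $\Phi(x^\star)$. General guarantees describing it from the Jacobian hold on a ball whose radius is proportional to a small singular value, so they say little about ill-conditioned problems. We remove this dependence for rational maps at typical points.

Let $\Phi$ be rational of degree $d$, with Jacobian of rank at most $k$, and let $x^\star$ be Gaussian with any mean and covariance $s^2\mathrm{Id}$. With probability $1-\eta$, on a ball of radius $c\tau\eta s/(dk^{5/2})$, the map $\Phi$ *equals* its Jacobian at $x^\star$ up to two changes of variables that differ from the identity by $\tau$-Lipschitz maps. The constant $c$ is absolute, so the radius involves no singular value, Lipschitz constant or ambient dimension. Its dependence on $\tau,\eta,s,d$ is optimal. For maps with a bounded holomorphic extension, a similar statement holds down to any resolution $\lambda>0$, with $d$ replaced by a logarithm of $1/\lambda$.

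For small $\tau$, on balls of this order and at all noise levels above the resolution, uncertainty regions are curved ellipsoids and the Jackpot manifolds approximate them with nearly the constant of the linear case. On a ball smaller by a factor of order $k$, gradient descent reaches the noise level without a tangential cone condition.

**Keywords:** Inverse problem, uncertainty quantification, identifiability, smoothed analysis

## 1. Introduction

Consider a forward map $\Phi$ from $\mathbb R^N$ to $\mathbb R^M$ and a point $x^\star$. Munier, Soubies and Weiss (2025) study the local *uncertainty region*

$$\mathcal U^\varepsilon_\delta \stackrel{\rm def}{=}\{x\in\mathcal B(x^\star,\delta):\ \|\Phi(x)-\Phi(x^\star)\|\le\varepsilon\}.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the Jacobian $J^\star=J_\Phi(x^\star)$. If $\Phi$ is linear, the region is a truncated ellipsoid with semi-axes $\varepsilon/\sigma_j$. In the nonlinear case, their Jackpot algorithm bends the span of the $D$ lowest singular vectors into a manifold. Their Proposition 11 and Theorem 12 bound its distance to $\mathcal U^\varepsilon_\delta$ by $2\varepsilon/(\sigma_{N-D}-L\delta)$, where $L$ is the Lipschitz constant of $J_\Phi$, provided that

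$$\delta<\sigma_{N-D}/L. \tag{1}$$

Many spectra decay over several orders of magnitude without a gap. A small $D$ then misses most of the region and makes the radius (1) tiny. The same kind of ratio limits the Newton–Kantorovich theorem and the quantitative implicit function theorem. It cannot be improved at every point, as $\Phi(x)=x^2$ shows near $0$. The question is whether it is needed at *most* points, for a model that is ill-conditioned everywhere.

**Main objective** Find one change of variables that describes the whole of $\mathcal U^\varepsilon_\delta$, for all $\varepsilon$ at once, on a ball whose radius does not depend on the conditioning of $\Phi$.

### 1.1 Application Examples

**Blind inverse problems.** Blind deconvolution with a linearly parameterized kernel, self-calibration and phase retrieval have forward maps of degree $2$. Our radius is the same however strongly the instrument damps high frequencies.

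**Dynamical systems.** Samples of a trajectory of an analytic differential equation depend holomorphically on the parameters near any admissible value. Planetary motion away from collisions is one instance. Our radius then depends logarithmically on the smallest singular value that one wishes to resolve.

**Coefficient identification.** A finite element model $\Phi(x)=CA(x)^{-1}b$, with $A$ affine in $x$, is rational. The continuous conductivity problem is holomorphic in the conductivity. Its stability constant grows exponentially in a power of the number of unknowns (Rondi, 2006), so radii based on that constant are exponentially small.

### 1.2 Related Works

**Identifiability.** The constant rank theorem linearizes an analytic map near a generic point and underlies structural identifiability (Rothenberg, 1971). It controls neither the radius nor the distortion. Following Bates and Watts (1980), Transtrum, Machta and Sethna (2010) observed numerically that ill-conditioned models look linear in suitable coordinates, far outside the range of the quadratic approximation. Makinen et al. (2026) learn flattening coordinates with neural networks.

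The closest rigorous result we know is due to Akinshin, Goldman and Yomdin (2021). For the Prony system with clustered nodes and small noise, they show that the error set follows a flag of algebraic varieties, with a different width at each level. We obtain a picture of this kind for every rational map at typical points. The nonlinear singular value theory of Brown et al. (2026) is a different notion, based on a lift to a larger space.

**Local convergence.** The radius in Smale's (1986) theory of Newton's method involves the inverse Jacobian. Smoothed analysis controls it by perturbing the equations (Bürgisser and Cucker, 2013), whereas here $\Phi$ is fixed. For ill-posed problems, the radii of de Hoop, Qiu and Scherzer (2012) and Alberti and Santacesaria (2022) shrink with the stability constant. This loss is usually avoided by *assuming* the tangential cone condition (Hanke, Neubauer and Scherzer, 1995) or range invariance (Kaltenbacher, 2024). Definition 1 combines the ideas behind these two conditions, and we prove that it holds at typical points.

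**Tools.** Building coordinates from a largest minor, Cramer's rule and flows goes back to Nagel, Stein and Wainger (1985). The Gaussian rotation used in Appendix A.2 is Kane's (2011, 2014). Kelley and Meka (2021, Lemma 1.6) bound the ratios of successive derivatives of a degree $m$ polynomial at a Gaussian point by $O(m^3/\eta)$, in Frobenius norm. We need polynomials with values in an arbitrary normed space, because Frobenius and operator norms of exterior powers can differ exponentially. Our one-dimensional step is a variant of the inequality of Macintyre and Fuchs (1940).

### 1.3 Main Contribution

The main result is Theorem 5, a nonlinear singular value decomposition of any rational map near a Gaussian point, with a radius independent of conditioning. Theorem 6 is its finite-resolution version for analytic maps. Within such a chart, we describe the full uncertainty region (Corollary 7), remove condition (1) from the analysis of Jackpot (Theorem 8), and solve the local inverse problem (Proposition 10 and Theorem 11).

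## 2. Singular Charts and their Guarantees

Norms are Euclidean, Hermitian or operator norms, unless stated otherwise. We write $\mathcal B$ for closed real balls and $\mathbb B$ for open complex balls. The map $\Phi$ is holomorphic on an open subset of $\mathbb C^N$ and real at real points. The singular values of $J_\Phi(x)$ are $\sigma_j(x)$, extended by zero, and $(\sigma_j,u_j,v_j)$ are the singular triples of $J^\star$.

### 2.1 Main Definition

**Definition 1 (Singular chart)** *Let $r>0$, $0<\tau<1$ and $\lambda\ge0$. A singular chart at $x^\star$ with radius $r$, distortion $\tau$ and resolution $\lambda$ is a holomorphic map $\chi$ from $\mathbb B(0,r)$ to the domain of $\Phi$, real at real points, such that $\chi(0)=x^\star$ and, for all $z,z'$,*

$$\|\chi(z)-\chi(z')-(z-z')\|\le\tau\|z-z'\|, \tag{2}$$

$$\|\Phi(\chi(z))-\Phi(\chi(z'))-J^\star(z-z')\|\le\tau\big(\|J^\star(z-z')\|+\lambda\|z-z'\|\big). \tag{3}$$

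*The chart is exact if $\lambda=0$.*

With $G=\Phi\circ\chi$, these conditions are equivalent to

$$\|J_\chi(z)-\mathrm{Id}\|\le\tau,\qquad \|J_G(z)v-J^\star v\|\le\tau(\|J^\star v\|+\lambda\|v\|)\quad\text{for all }v.$$

By (2) and the contraction principle, $\chi$ is injective, its image contains $\mathbb B(x^\star,(1-\tau)r)$, and real points of that ball have real preimages. We set $\kappa=(1+\tau)/(1-\tau)$.

In an exact chart, the error in each direction is small compared with the response of $J^\star$ *in that direction*, however weak it is. In particular $J^\star z\mapsto G(z)-J^\star z$ is well defined and $\tau$-Lipschitz. Extending it to $\mathbb R^M$ by Kirszbraun's theorem gives, at real points,

$$\Phi=h\circ J^\star\circ\chi^{-1},\qquad h-\mathrm{Id}\ \text{ and }\ \chi-\mathrm{Id}\ \text{ both $\tau$-Lipschitz}.$$

### 2.2 Existence

#### 2.2.1 A Deterministic Criterion

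Let $\Lambda^jJ$ be the matrix of $j\times j$ minors of $J$, taken to be zero if $j>\min(M,N)$. Its norm is the product of the $j$ largest singular values.

**Definition 2 (Regular point)** *The point $x^\star$ is $(k,\theta,\rho)$-regular if $\Phi$ is holomorphic on $\mathbb B(x^\star,\rho)$ and, on this ball,*

$$\|\Lambda^jJ_\Phi(x)-\Lambda^jJ^\star\|\le\theta\,\|\Lambda^jJ^\star\|\qquad(1\le j\le k+1).$$

**Theorem 3** *Let $1\le k\le\min(M,N)$, $0<\tau<1$ and $\theta=\tau/(8\sqrt{k+1})$. If $x^\star$ is $(k,\theta,4r)$-regular, it has a singular chart with radius $r$, distortion $\tau$ and resolution $\sigma_{k+1}$.*

The chart moves along $v_1,v_2,\dots$ in turn. During the $j$-th move it corrects the first $j-1$ input coordinates so as to keep the first $j-1$ output coordinates fixed. The proof is in Appendix A.1.

#### 2.2.2 Typical Points

Each inequality in Definition 2 compares $\Lambda^jJ_\Phi$ with its own value, so the size of the singular values plays no role. The next result shows that only the degree matters.

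**Theorem 4** *There is an absolute constant $C_0$ with the following property. Let $W$ be a polynomial of degree at most $m$ on $\mathbb C^N$, with values in any finite-dimensional complex normed space. Let $X$ be standard Gaussian in $\mathbb R^N$. For $\rho>0$ and $0<\theta\le1$,*

$$\mathbb P\Big(\sup_{h\in\mathbb B(0,\rho)}\|W(X+h)-W(X)\|>\theta\|W(X)\|\Big)\le C_0\,\frac{m\rho}{\theta}.$$

In the next two statements, $x^\star\sim\mathcal N(\bar x,s^2\mathrm{Id})$ with arbitrary $\bar x\in\mathbb R^N$ and $s>0$. We fix $\tau,\eta\in(0,1)$ and $1\le k\le\min(M,N)$. Other nondegenerate covariances reduce to this one by a linear change of variables, which changes the input norm accordingly.

**Theorem 5 (Rational maps)** *There is an absolute constant $c>0$ with the following property. Let $\Phi=P/q$, where the components of $P$ and the denominator $q\not\equiv0$ are real polynomials of degree at most $d$, with $d\geq1$. Set*

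$$r=\frac{c\,\tau\eta s}{d\,k^{5/2}}. \tag{4}$$

*With probability at least $1-\eta$, every $x\in\mathcal B(x^\star,r)$ satisfies the hypothesis of Theorem 3, and so has a singular chart with radius $r$, distortion $\tau$ and resolution $\sigma_{k+1}(x)$. If $J_\Phi$ has rank at most $k$ everywhere, for instance if $k=\min(M,N)$, these charts are exact.*

**Theorem 6 (Analytic maps)** *Let $\Omega$ be the open unit ball of a norm on $\mathbb C^N$. Suppose that $\Phi$ is holomorphic on $\bar x+2\Omega$, with $\|J_\Phi\|\le K$ there. For $0<\lambda\le K$, define $r$ by (4) with*

$$d=\big\lceil\log_2\big(10K/(\tau\lambda)\big)\big\rceil .$$

*With probability at least $1-\eta-\mathbb P\big(\mathbb B(x^\star,3r)\not\subseteq\bar x+\Omega\big)$, every $x\in\mathcal B(x^\star,r)$ has a singular chart with radius $r$, distortion $\tau$ and resolution $\sigma_{k+1}(x)+\lambda$.*

For example, let $\Omega$ be the Hermitian unit ball, $k=N\le M$, and $\tau<1/2$ and $\eta$ fixed. Take $s$ to be a small multiple of $N^{-1/2}$. The radius is then of order $1/(N^3\log(2K/\lambda))$. Wherever $\sigma_N\ge\lambda$, the chart is exact with distortion $2\tau$. Thus a ratio $K/\sigma_N$ that is exponential in $N$ costs only a polynomial factor in the radius.

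Theorems 4–6 are proved in Appendices A.2 and A.3.

### 2.3 Approximation Guarantees

The results below hold in any singular chart, hence on the events of Theorems 5 and 6. For an exact chart, the conditions involving $\lambda$ are void. The proofs are in Appendix A.4.

**Corollary 7 (Curved ellipsoids)** *Let $\chi$ be a singular chart at $x^\star$ with $\tau\le1/4$. For $\delta\le r/2$ and $\varepsilon\ge\lambda r$, set $\mathcal E=\{z\in\mathcal B(0,\delta):\|J^\star z\|\le\varepsilon\}$. Then*

$$\chi(\kappa^{-1}\mathcal E)\subseteq\mathcal U^\varepsilon_\delta\subseteq\chi(\kappa\,\mathcal E).$$

This covers regions with many long axes, which no low-dimensional manifold can represent.

We now turn to Jackpot. Let $V_D=[v_{N-D+1},\dots,v_N]$. Its parameterization $\gamma(z)$ is defined by locally minimizing $F(x)=\frac12\|\Phi(x)-\Phi(x^\star)\|^2$ on the slice $\mathcal A_z=\{x:V_D^T(x-x^\star)=z\}$.

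**Theorem 8 (Jackpot without condition (1))** *Suppose that $x^\star$ has a singular chart with $\tau\le1/100$. Let $0\le D<N$ satisfy $\sigma_{N-D}>0$ and $\sigma_{N-D}\ge\lambda$. For $\|z\|\le r/8$, the restriction of $F$ to $\mathcal A_z$ has exactly one critical point $\gamma(z)$ in $\mathcal B(x^\star,r/5)$. The map $\gamma$ is analytic, and on $\mathcal A_z\cap\mathcal B(x^\star,r/5)$,*

$$F(x)\ge F(\gamma(z))+\tfrac12(1-24\tau)\,\sigma_{N-D}^2\,\|x-\gamma(z)\|^2. \tag{5}$$

*For $0<\delta\le r/8$ and $\varepsilon\ge0$, the set $\mathcal M=\{\gamma(z):\|z\|\le\delta,\ F(\gamma(z))\le\varepsilon^2/2\}$ satisfies*

$$\mathcal M\subseteq\mathcal U^\varepsilon_{(1+40\tau)\delta},\qquad \mathcal U^\varepsilon_\delta\subseteq\mathcal M+\mathcal B\Big(0,\frac{\varepsilon}{\sigma_{N-D}\sqrt{1-24\tau}}\Big).$$

As $\tau\to0$, the error tends to $\varepsilon/\sigma_{N-D}$, which is optimal already for linear maps (Munier et al., 2025, Proposition 4). No spectral gap is assumed. We truncate $\mathcal M$ in the coordinate $z$, which accounts for the slight enlargement of $\delta$.

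### 2.4 Numerical Computation

**Evaluating the chart.** Algorithm 1 uses Taylor-mode automatic differentiation (Griewank and Walther, 2008) and a single partial singular value decomposition. We write $[t^p]$ for the coefficient of $t^p$.

> **Algorithm 1** Evaluation of $\chi(z)$
>
> **Inputs:** $x^\star$, the triples $(\sigma_i,u_i,v_i)_{i\le k}$ with $\sigma_k>0$, a real vector $z$, an order $n\geq1$.
>
> **Initialization:** $z_j\leftarrow\langle z,v_j\rangle v_j$ for $j\le k$; $\ z_{k+1}\leftarrow z-\sum_{j\le k}z_j$; $\ \xi(t)\leftarrow x^\star+tz_1$.
>
> **For** $j=2,\dots,k+1$:
> 1. $Y(t)\leftarrow\Phi(\xi(t))$ modulo $t^{n+1}$.
> 2. $\xi(t)\leftarrow x^\star+t(z_1+\dots+z_j)$.
> 3. For $p=2,\dots,n$: $\ \xi(t)\leftarrow\xi(t)+t^p\sum_{i<j}\sigma_i^{-1}\big\langle u_i,[t^p](Y-\Phi\circ\xi)\big\rangle v_i$.
>
> **Return** $\xi(1)$.

**Proposition 9** *Under the hypotheses of Theorem 3 and for $\|z\|<r$, Algorithm 1 returns $\chi(z)$ within $2^{-n}r$ in exact arithmetic. It uses $kn$ evaluations of $\Phi$ on power series of order $n$.*

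If $\Phi$ is computed near $x^\star$ by $T$ arithmetic operations, each such evaluation costs $O(Tn^2)$.

**Solving the inverse problem.** Now let $x^\star$ be the unknown truth, and let the data satisfy $\|y-\Phi(x^\star)\|\le\varepsilon$. Theorems 5 and 6 also provide a chart at any nearby initial guess $x_0$.

**Proposition 10** *Let $\chi$ be a singular chart at $x_0$ with $\tau\le1/4$. Assume $\|x_0-x^\star\|\le r/3$ and $\varepsilon\ge\lambda r$. Put $J_0=J_\Phi(x_0)$, $z^0=0$ and*

$$z^{n+1}\in\operatorname*{argmin}_{z\in\mathcal B(0,r/2)}\|\Phi(\chi(z^n))+J_0(z-z^n)-y\|.$$

*Then $\|\Phi(\chi(z^n))-y\|\le\tau^n\|J_0\|r+4\varepsilon$.*

The number of linear trust-region problems needed is therefore logarithmic in $\|J_0\|r/\varepsilon$. The chart also controls plain gradient descent, which does not compute it.

**Theorem 11 (Gradient descent)** *Suppose that $x^\star$ has a singular chart with $\tau\le1/(250k)$ and $\lambda\ge\sigma_{k+1}$, for some $k\ge1$. Let $\varepsilon\ge\lambda r$, $\|x_0-x^\star\|\le r/8$ and $0<\alpha\le1/(2\sigma_1^2)$. Run*

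$$x_{n+1}=x_n-\alpha J_\Phi(x_n)^T(\Phi(x_n)-y)$$

*until $\|\Phi(x_n)-y\|\le8\varepsilon$. The iterates stay in $\mathcal B(x^\star,r/4)$, their path has length at most $8kr$, and*

$$\|\Phi(x_n)-y\|\le r/\sqrt{\alpha n}.$$

*In particular the iteration stops if $\varepsilon>0$. If $\varepsilon=0$, it stops at or converges to a solution of $\Phi(x)=y$.*

For a rational map with Jacobian rank at most $k$, and with probability $1-\eta$ over the truth, this gives a basin of radius of order $\eta s/(dk^{7/2})$. The proofs are in Appendix A.5.

### 2.5 Discussion

**When is it useful?** Our absolute constants are not optimized and are very pessimistic. For a well-conditioned map, (1) can give the larger radius. The advantage of (4) is that it does not change as the conditioning deteriorates.

**Randomness.** The Gaussian may be a prior, or a perturbation of an arbitrary nominal value. The theorems do not cover a prescribed point, such as one with a special symmetry.

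**Limitations.** The results are local and say nothing about distant solutions or non-analytic maps. We do not analyze rounding errors. The best exponent of $k$ in (4) lies between $1$ and $5/2$, and we do not determine it.

## 3. Two Examples

### 3.1 A Map That Is Ill-Conditioned Everywhere

For $0<\sigma\le1$, let

$$\Phi(x)=\big(p(x),\ p(x)^2+\sigma x_2\big),\qquad p(x)=x_1+x_2^2 .$$

At every point of the unit ball, three classical radii are $O(\sigma)$.

- Since $\det J_\Phi=\sigma$ and $\sigma_1\ge1$, the ratio $\sigma_2/L$ is $O(\sigma)$.
- Since $\|J_\Phi^{-1}\partial_1^2\Phi\|\ge2/\sigma$, so is Smale's radius.
- Move along a parabola $p=\text{const}$, changing $x_2$ by $a$. Then $\Phi$ changes by $\sigma|a|$, while the linearization error is at least $a^2$. The tangential cone condition fails once $|a|>\sigma$.

The radius (4) does not depend on $\sigma$. At the origin, Algorithm 1 gives $\chi(z)=(z_1-z_2^2,\,z_2)$, so that $\Phi(\chi(z))=(z_1,\,z_1^2+\sigma z_2)$. This is an exact chart of radius $\tau/2$ for every $\sigma$.

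### 3.2 Optimality of the Radius

**Proposition 12** *Let $\Phi(x)=(x_1^d,\dots,x_k^d)$ on $\mathbb R^k$ with $d\ge2$. Let $x^\star\sim\mathcal N(0,s^2\mathrm{Id})$ and $\tau,\eta\in(0,1/4]$. With probability greater than $\eta$, every exact chart at $x^\star$ with distortion $\tau$ has radius at most $24\tau\eta s/(k(d-1))$.*

The proof is in Appendix A.6.

## Appendix A. Proofs

In A.1 and A.4, and in the proofs of Proposition 9 and Theorem 11, we translate and rotate both spaces. We may then assume that $x^\star=0$, $\Phi(0)=0$, and $J^\star=\Sigma$ is rectangular diagonal.

### A.1 Proof of Theorem 3

If $\sigma_k=0$, replace $k$ by the rank of $J^\star$. This preserves regularity and the resolution. If the rank is zero, regularity forces $\Phi$ to be constant and $\chi=\mathrm{Id}$ works. So assume $\sigma_k>0$.

For $0\le i\le k$, write

$$J_\Phi(x)=\begin{pmatrix}A_i&B_i\\C_i&E_i\end{pmatrix}$$

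with $A_i$ of size $i\times i$. Let $\Sigma_{>i}$ be the lower right block of $\Sigma$.

**Lemma 13** *On $\mathbb B(0,4r)$, the block $A_i$ is invertible. With $S_i=E_i-C_iA_i^{-1}B_i$,*

$$\|A_i^{-1}B_i\|\le2\theta,\qquad\|S_i-\Sigma_{>i}\|\le4\theta\sigma_{i+1}.$$

**Proof** The case $i=0$ is regularity for $j=1$. Let $i\geq1$ and $\pi_i=\sigma_1\cdots\sigma_i$. The row of $\Lambda^i\Sigma$ indexed by $\{1,\dots,i\}$ is $(\pi_i,0,\dots,0)$. The same row of $\Lambda^iJ_\Phi$ starts with $\det A_i$. A row has norm at most the operator norm, so $|\det A_i-\pi_i|\le\theta\pi_i$ and $|\det A_i|\ge\pi_i/2$.

By Cramer's rule, the entries of $(\det A_i)A_i^{-1}B_i$ occur, up to sign, at distinct other positions of this row. Their Euclidean norm is at most $\theta\pi_i$, which gives the first bound.

By Schur's formula, the submatrix of $\Lambda^{i+1}J_\Phi$ whose row and column indices contain $\{1,\dots,i\}$ is $(\det A_i)S_i$. For $\Sigma$ it is $\pi_i\Sigma_{>i}$. Hence

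$$|\det A_i|\,\|S_i-\Sigma_{>i}\|\le\theta\pi_i\sigma_{i+1}+|\det A_i-\pi_i|\,\sigma_{i+1}\le2\theta\pi_i\sigma_{i+1}.\qquad\blacksquare$$

*Step 1: construction.* Split a vector as $z=z_1+\dots+z_{k+1}$, where $z_j\in\mathbb Ce_j$ for $j\le k$ and $z_{k+1}\in\operatorname{span}(e_{k+1},\dots,e_N)$. Let $\tilde z_j$ consist of the last $N-j+1$ coordinates of $z_j$. Define the holomorphic vector field

$$X_j(x)=\big(-A_{j-1}^{-1}B_{j-1}\tilde z_j,\ \tilde z_j\big).$$

Then $J_\Phi X_j=(0,S_{j-1}\tilde z_j)$, and Lemma 13 gives

$$\|X_j-z_j\|\le2\theta\|z_j\|,\qquad\|J_\Phi X_j-\Sigma z_j\|\le4\theta\sigma_j\|z_j\|. \tag{6}$$

Put $x^0=0$. Let $x^j$ be the image of $x^{j-1}$ under the time-one flow of $X_j$, and set $\chi(z)=x^{k+1}$.

At time $t\in[0,1]$ of the $j$-th flow, the distance to $z_1+\dots+z_{j-1}+tz_j$ is at most $2\theta\sum_l\|z_l\|\le\tau\|z\|/4$. For $\|z\|<2r$, the trajectories therefore stay in a compact subset of $\mathbb B(0,4r)$. So $\chi$ is defined and holomorphic on $\mathbb B(0,2r)$. It is real at real points, and

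$$\|\chi(z)-z\|\le\tau\|z\|/4. \tag{7}$$

Cauchy's estimate gives $\|J_\chi-\mathrm{Id}\|\le\tau/2$ on $\mathbb B(0,r)$, which proves (2).

*Step 2: the output estimate.* We have $G(z)-\Sigma z=\sum_{j=1}^{k+1}H_j(z)$, where

$$H_j(z)=\Phi(x^j)-\Phi(x^{j-1})-\Sigma z_j .$$

By (6), $\|H_j(z)\|\le4\theta\sigma_j\|z_j\|$. Moreover, $H_j$ depends only on $z_1,\dots,z_j$.

Fix $\|z\|<r$ and a direction $w=w_1+\dots+w_{k+1}$. Let $w'=w_1+\dots+w_j$, so that $J_{H_j}w=J_{H_j}w'$. If $w'\ne0$, apply Cauchy's estimate to $\zeta\mapsto H_j(z+\zeta w')$ on $|\zeta|=r/\|w'\|$. In all cases we get

$$\|J_{H_j}(z)w\|\le4\theta\Big(\sigma_j\|w'\|\frac{\|z_j\|}{r}+\sigma_j\|w_j\|\Big).$$

Let $\omega^2=\sum_l\sigma_l^2\|w_l\|^2$. Since the singular values decrease, $\sigma_j\|w'\|\le\omega$. Summing over $j$ and using Cauchy–Schwarz,

$$\|J_G(z)w-\Sigma w\|\le8\theta\sqrt{k+1}\,\omega=\tau\omega\le\tau\big(\|\Sigma w\|+\sigma_{k+1}\|w\|\big).$$

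This proves (3). $\blacksquare$

### A.2 Proof of Theorem 4

We use two classical facts.

- If $u\not\equiv-\infty$ is subharmonic on $\mathbb C$ and $u(w)\le n\log^+|w|+O(1)$, then its Riesz measure $\mu$ has mass at most $n$. Whenever $u(w)>-\infty$, we have $u(w')-u(w)=\int\log\big|\frac{w'-b}{w-b}\big|\,d\mu(b)$. This is Jensen's formula together with the Hadamard representation (Hayman and Kennedy, 1976, Chapter 4).
- If $P$ is a monic complex polynomial of degree $n$, then $\{t\in\mathbb R:|P(t)|\le b^n\}$ has length at most $4b$. This is Pólya's inequality (see Ransford, 1995, Chapter 5).

We may assume $m\ge1$. Put $C_1=e^{14}$.

**Lemma 14** *Let $f(t)=\sum_{|n|\le m}c_ne^{int}$ take values in a finite-dimensional complex normed space. Let $0<a\le1/m$, and let $t$ be uniform on $[0,2\pi]$. With probability at least $1-11ma$,*

$$\sup_{\zeta\in\mathbb C,\ |\zeta|\le a}\|f(t+\zeta)\|\le C_1\|f(t)\|.$$

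**Proof** Assume $f\not\equiv0$. The function $u(w)=\log\|\sum_n c_nw^{n+m}\|$ is subharmonic, because it is upper semicontinuous and is a supremum of logarithms of moduli of scalar polynomials. Its Riesz measure $\mu$ has mass at most $2m$. Put $w=e^{it}$ and $w'=e^{i(t+\zeta)}$, so that $|w'-w|\le2a$. Almost surely $u(w)>-\infty$.

Move each $b\in\mathbb C$ radially, by at most $a$, to a point $\hat b$ at distance at least $a$ from the unit circle. Then $|w-\hat b|\ge\max(a,|w-b|/2)$. With $\beta=a/|w-b|$, we claim that

$$\log\Big|\frac{w'-b}{w-b}\Big|\le\operatorname{Re}\frac{w'-w}{w-\hat b}+9\log(1+\beta^2). \tag{8}$$

If $\beta\ge1$, the left side is at most $\log(1+2\beta)$ and the fraction on the right has modulus at most $2$. This gives (8).

If $\beta\le1$, use $\log|1+\xi|\le\operatorname{Re}\xi+|\xi|^2/2$ with $\xi=(w'-w)/(w-b)$. The quadratic term is at most $2\beta^2$. Replacing $b$ by $\hat b$ changes $\xi$ by at most $4\beta^2$. Since $6\beta^2\le9\log(1+\beta^2)$, (8) follows again.

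Integrating (8) gives $u(w')-u(w)\le2a|R(w)|+9Q(w)$, where

$$R(w)=\int\frac{d\mu(b)}{w-\hat b},\qquad Q(w)=\int\log\Big(1+\frac{a^2}{|w-b|^2}\Big)d\mu(b).$$

Let $\phi\in[-\pi,\pi]$ be the angle between $w$ and a point of the circle nearest to $b$. Then $|w-b|\ge|\phi|/\pi$. Since $\int_{\mathbb R}\log(1+\pi^2a^2/\phi^2)\,d\phi=2\pi^2a$, we get $\mathbb EQ\le2\pi ma$. Hence $\mathbb P(Q>1)\le7ma$.

Next, $\frac{w}{w-\hat b}=\frac12+\frac12\frac{w+\hat b}{w-\hat b}$. On the circle this gives $|R|\le m+\frac12(|g_1|+|g_2|)$, where

$$g_1(w)=\int_{|\hat b|>1}\frac{\hat b+w}{\hat b-w}\,d\mu,\qquad g_2(w)=\int_{|\hat b|<1}\frac{1+\overline{\hat b}\,w}{1-\overline{\hat b}\,w}\,d\mu .$$

Both functions are holomorphic near the closed disc and have nonnegative real part on it. Their values at $0$ are nonnegative with sum at most $2m$.

For $g=g_1$ or $g_2$, the harmonic function $\operatorname{Re}\frac{g}{g+1/a}$ is nonnegative, and it is at least $1/2$ where $|g|\ge1/a$. The mean value property gives $\mathbb P(|g|\ge1/a)\le2a\,g(0)$. So $2a|R|\le4$ outside an event of probability $4ma$.

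With probability at least $1-11ma$, we thus have $u(w')-u(w)\le13$ for all $|\zeta|\le a$. Passing from $u$ to $\log\|f\|$ adds at most $ma\le1$. $\blacksquare$

**Proof of Theorem 4** Set $a=16C_1\rho/\theta$ and $C_0=352C_1$. If $a>1/m$ the claim is trivial, so assume $a\le1/m$.

Let $X'$ be an independent copy of $X$, and apply Lemma 14 to $f(t)=W(X\cos t+X'\sin t)$. The law of $(X,X')$ is invariant under rotations of the pair. Therefore

$$\sup_{|\zeta|\le a}\|W(X\cos\zeta+X'\sin\zeta)\|\le C_1\|W(X)\| \tag{9}$$

with probability at least $1-11ma$. Let $\Gamma_x$ be the set of $x'$ such that $(x,x')$ satisfies (9). By Markov's inequality, $\Gamma_x$ has Gaussian measure at least $1/2$ for all $x$ outside a set of measure $22ma=C_0m\rho/\theta$. Fix such an $x$.

Write $W(x+h)=\sum_nW_n(h)$ with $W_n$ homogeneous of degree $n$. For $n\ge1$, let

$$q_n(x')=[\zeta^n]\,W(x\cos\zeta+x'\sin\zeta).$$

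Here $h=x(\cos\zeta-1)+x'\sin\zeta$, so $q_n$ is a polynomial of degree at most $n$ in $x'$, and its part of degree $n$ is $W_n$. By Cauchy's estimate, $\|q_n\|\le C_1a^{-n}\|W(x)\|$ on $\Gamma_x$.

Let $v$ be a real unit vector. By Fubini's theorem, some line $x'_0+\mathbb Rv$ meets $\Gamma_x$ in a set of one-dimensional Gaussian measure at least $1/2$, hence of length at least $1$. Choose a functional $\ell$ of norm one with $\ell(W_n(v))=\|W_n(v)\|$. This number is the coefficient of $t^n$ in $\ell(q_n(x'_0+tv))$. Pólya's inequality gives

$$\|W_n(v)\|\le C_1(4/a)^n\|W(x)\|.$$

For complex $h=v+iv'$, the vector $2^{-n}W_n(h)$ is the coefficient of $e^{-int}$ in $W_n(v\cos t+v'\sin t)$. Since $\|v\cos t+v'\sin t\|\le\|h\|$, we obtain

$$\|W_n(h)\|\le C_1(8\|h\|/a)^n\|W(x)\|.$$

For $\|h\|<\rho$, the ratio $8\|h\|/a$ is at most $\theta/(2C_1)$. The sum over $n\ge1$ is therefore at most $\theta\|W(x)\|$. $\blacksquare$

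### A.3 Proofs of Theorems 5 and 6

**Proof of Theorem 5** Write $J_\Phi=\tilde J/q^2$, where $\tilde J$ is polynomial of degree at most $2d$. Then $\Lambda^jJ_\Phi=\Lambda^j\tilde J/q^{2j}$, and both numerator and denominator have degree at most $2jd$.

Let $\theta$ be as in Theorem 3 and $\theta'=\theta/16$. Apply Theorem 4 to these $2(k+1)$ polynomials, composed with $X\mapsto\bar x+sX$, with tolerance $\theta'$ and radius $8r/s$. The numerators carry the operator norm. The total failure probability is at most

$$2C_0(k+1)(k+2)\,d\,\frac{8r}{s\theta'},$$

which is at most $\eta$ if $c$ is small enough.

Almost surely $q(x^\star)\ne0$. Outside the failure event, $q$ therefore has no zero in $\mathbb B(x^\star,8r)$. On this ball, $W=\Lambda^jJ_\Phi$ satisfies

$$\|W-W(x^\star)\|\le\frac{2\theta'}{1-\theta'}\|W(x^\star)\|\le4\theta'\|W(x^\star)\|.$$

For $x\in\mathcal B(x^\star,r)$ and $x'\in\mathbb B(x,4r)$, it follows that

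$$\|W(x')-W(x)\|\le8\theta'\|W(x^\star)\|\le16\theta'\|W(x)\|.$$

So $x$ is $(k,\theta,4r)$-regular. $\blacksquare$

**Proof of Theorem 6** Let $P$ be the Taylor polynomial of $\Phi$ of degree $d$ at $\bar x$. By Cauchy's estimate, the term of degree $n$ in the expansion of $J_\Phi$ has norm at most $2^{-n}K$ on $\bar x+\Omega$. On that set, therefore,

$$\|J_\Phi-J_P\|\le\nu\stackrel{\rm def}{=}2^{1-d}K\le\tau\lambda/5 .$$

Apply Theorem 5 to $P$, and suppose that $\mathbb B(x^\star,3r)\subseteq\bar x+\Omega$. The chart of $P$ at $x\in\mathcal B(x^\star,r)$ takes values in this ball.

Now replace $P$ by $\Phi$ and $J_P(x)$ by $J_\Phi(x)$ in (3). The left side changes by at most $(2+\tau)\nu\|z-z'\|$. By Weyl's inequality for singular values, the right side changes by at most $2\tau\nu\|z-z'\|$. The total is at most $\tau\lambda\|z-z'\|$. $\blacksquare$

### A.4 Approximation Guarantees

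**Proof of Corollary 7** If $z\in\kappa^{-1}\mathcal E$, then $\|\chi(z)\|\le\delta$ and $\|G(z)\|\le(1-\tau)\varepsilon+\tau\lambda r\le\varepsilon$. Conversely, any $x\in\mathcal U^\varepsilon_\delta$ equals $\chi(z)$ for a real $z$ with $\|z\|\le\delta/(1-\tau)$. By (3), $(1-\tau)\|\Sigma z\|\le\varepsilon+\tau\lambda r\le(1+\tau)\varepsilon$. $\blacksquare$

**Proof of Theorem 8** Put $n=N-D$ and $\sigma=\sigma_n$. Let $\Sigma_n$ be the leading $n\times n$ block of $\Sigma$, and let $\iota:\mathbb C^n\to\mathbb C^M$ be the inclusion of the first coordinates.

*Step 1: the slice in the chart.* Let $w\in\mathbb C^n$ with $\|w\|<r/2$. We look for $g\in\mathbb C^D$ such that the last $D$ coordinates of $\chi(w,g)$ equal $z$, that is,

$$g=z-(\chi-\mathrm{Id})(w,g)_{>n}.$$

The right side is a $\tau$-contraction of $\{\|g\|\le r/4\}$ into its interior. Its fixed point $g(w)$ is holomorphic in $(w,z)$ and real for real data, and $\|\partial_wg\|\le2\tau$.

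For real $w$, the map $x(w)=\chi(w,g(w))$ is a diffeomorphism onto an open part of $\mathcal A_z$. By (2), every point of $\mathcal A_z\cap\mathcal B(0,r/5)$ is $x(w)$ for some $\|w\|<r/4$.

*Step 2: rescaling.* Set $u=\Sigma_nw$ and $f(u)=\Phi(x(w))$, defined on the ellipsoid $\|w\|<r/2$. Consider a tangent vector $v=(\dot w,\dot g)$ to the graph of $g$, and let $\dot u=\Sigma_n\dot w$. Since $\sigma\|\dot w\|\le\|\dot u\|$ and $\sigma_{n+1},\lambda\le\sigma$,

$$\|\Sigma v-\iota\dot u\|\le2\tau\|\dot u\|,\qquad\lambda\|v\|\le(1+2\tau)\|\dot u\|.$$

Hence (3) gives $\|J_f-\iota\|\le5\tau$. If $\|w\|\le r/4$, the ball $\mathbb B(u,\sigma r/4)$ lies in the ellipsoid, and Cauchy's estimate gives

$$\|f''(u)\|\le20\tau/(\sigma r). \tag{10}$$

Applying (3) to $(0,g(0))$ also gives $\|\iota^Tf(0)\|\le\tau\sigma r/2$ and $\|f(0)\|\le\sigma r/2$.

*Step 3: critical points.* Let $\varphi=\frac12\|f\|^2$ on the real ellipsoid. From $\nabla\varphi-u=(J_f-\iota)^Tf+\iota^T(f-\iota u)$ we get

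$$\|\nabla\varphi(u)-u\|\le3\tau\sigma r+11\tau\|u\|.$$

Thus $\langle\nabla\varphi(u),u\rangle>0$ whenever $\|u\|\ge4\tau\sigma r$. On the ball $\|u\|\le4\tau\sigma r$, inequality (10) applies and $\|f\|\le\sigma r$. The Hessian of $\varphi$ is therefore at least $(1-5\tau)^2-20\tau>0$ there.

It follows that $\varphi$ has exactly one critical point $u_\circ$, and that this point is a nondegenerate global minimizer. It is analytic in $z$ by the implicit function theorem. Put $\gamma(z)=x(w_\circ)$ with $w_\circ=\Sigma_n^{-1}u_\circ$. Since $\|w_\circ\|\le4\tau r$,

$$\|\gamma(z)\|\le\|z\|+5\tau r<r/5. \tag{11}$$

*Step 4: growth.* Let $\|w\|\le r/4$. We have $J_f(u_\circ)^Tf(u_\circ)=0$ and $\|f(u_\circ)\|\le\sigma r/2$. Taylor's formula and (10) give

$$2\,|\langle f(u_\circ),f(u)-f(u_\circ)\rangle|\le10\tau\|u-u_\circ\|^2.$$

Also $\|f(u)-f(u_\circ)\|\ge(1-5\tau)\|u-u_\circ\|$. Expanding the square yields

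$$\|f(u)\|^2\ge\|f(u_\circ)\|^2+(1-20\tau)\|u-u_\circ\|^2.$$

The points $x(w)$ and $\gamma(z)$ differ only in their first $n$ coordinates, so (2) gives $\|x(w)-\gamma(z)\|\le(1+2\tau)\|u-u_\circ\|/\sigma$. This proves (5), and the second inclusion follows.

For the first inclusion, restrict the chart to radius $8\delta$ and use (11). By uniqueness, this restriction does not change $\gamma$. $\blacksquare$

### A.5 Numerical Computation

**Proof of Proposition 9** Let $x^j(t)$ be the points constructed in A.1 for the input $tz$. The last $N-j+1$ coordinates of $x^j(t)$ are those of $tz_j$. The first $j-1$ coordinates of $\Phi(x^j(t))$ and $\Phi(x^{j-1}(t))$ agree.

By induction on $j$, it follows that $[t]x^j=z_1+\dots+z_j$. For $p\ge2$, the coefficient $a_p=[t^p]x^j$ is supported on the first $j-1$ coordinates. If $\xi$ is the truncation of $x^j$ below order $p$, then

$$[t^p]\,\Phi(x^j)=[t^p]\,\Phi(\xi)+\Sigma a_p .$$

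Solving the first $j-1$ rows for $a_p$ gives line 3 of the algorithm. The output is therefore the Taylor polynomial of order $n$ of $t\mapsto\chi(tz)$, evaluated at $t=1$.

By (7), $\chi(tz)-tz$ is holomorphic and bounded by $r/2$ for $|t|\le2$. Cauchy's estimates bound the tail by $2^{-n}r$. $\blacksquare$

**Proof of Proposition 10** Write $x^\star=\chi(z^\star)$ with $\|z^\star\|\le r/2$, and set $a_n=\|J_0(z^n-z^\star)\|$. The vector $J_0z^{n+1}$ is the projection of $y-G(z^n)+J_0z^n$ onto the convex set $J_0\mathcal B(0,r/2)$, which contains $J_0z^\star$. Projections are nonexpansive, so (3) gives

$$a_{n+1}\le\varepsilon+\tau a_n+\tau\lambda r\le\tau a_n+(1+\tau)\varepsilon .$$

Hence $a_n\le\tau^n\|J_0\|r/2+\kappa\varepsilon$. Finally $\|G(z^n)-y\|\le(1+\tau)(a_n+\varepsilon)$, and $(1+\tau)(\kappa+1)\le4$. $\blacksquare$

**Proof of Theorem 11** If $\lambda>\sigma_1$, then (3) shows that the iteration stops at once. So assume $\lambda\le\sigma_1$.

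From $J_\Phi\circ\chi=J_GJ_\chi^{-1}$ we get $\|J_\Phi-\Sigma\|\le4\tau\sigma_1$ on $\mathbb B(0,0.9r)$. Hence $\|J_\Phi\|\le1.04\sigma_1$ and $\|\Phi''\|\le10\tau\sigma_1/r$ on $\mathcal B(0,r/2)$.

Write
$$e_n=\Phi(x_n)-y,\qquad t_n=\|e_n\|,\qquad g_n=J_\Phi(x_n)^Te_n,\qquad x_n=\chi(z^n).$$
We argue by induction. Suppose that all iterates up to $x_n$ have norm at most $r/4$ and residual greater than $8\varepsilon$. Then $\|z^n\|\le r/3$.

*Step 1: descent.* Since $\varepsilon<t_n/8$, we have $t_n\le1.2\sigma_1\|x_n\|$. The step thus has length at most $\|x_n\|$ and stays in $\mathcal B(0,r/2)$. On that ball $\|\Phi-y\|\le\sigma_1r$, so the Hessian of $\frac12\|\Phi-y\|^2$ is at most $2\sigma_1^2$. The descent lemma gives

$$t_n^2-t_{n+1}^2\ge\alpha\|g_n\|^2. \tag{12}$$

*Step 2: lower bounds on the gradient.* By (3), $\|e_n-\Sigma z^n\|\le(1+\tau)t_n/8+\tau\|\Sigma z^n\|$. Hence $\|\Sigma z^n\|\le1.2t_n$ and $\|e_n-\Sigma z^n\|\le0.14t_n$.

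Let $j=j(n)$ be the number of singular values exceeding $t_n/(2r)$. Step 1 gives $j\ge1$, and $\sigma_{k+1}\le\lambda<t_n/(8r)$ gives $j\le k$. Let $v$ be either $z^n$ or its projection onto the first $j$ coordinates. In both cases $\|\Sigma(v-z^n)\|\le t_n/6$, so $\|J_G(z^n)v-e_n\|\le t_n/3$. Therefore

$$\langle g_n,J_\chi(z^n)v\rangle=\langle e_n,J_G(z^n)v\rangle\ge\tfrac23t_n^2. \tag{13}$$

The two choices of $v$ have norms at most $r/3$ and $1.2t_n/\sigma_j$ respectively. Hence

$$\|g_n\|\ge t_n^2/r,\qquad\|g_n\|\ge\sigma_{j}t_n/2. \tag{14}$$

*Step 3: length.* By (12) and (14), $\alpha\|g_n\|\le4(t_n-t_{n+1})/\sigma_{j(n)}$. The residuals decrease, and every step with $j(n)=j$ has $t_n<2r\sigma_j$. These steps therefore have total length at most $8r$. The whole path up to $x_{n+1}$ has length at most $8kr$.

*Step 4: confinement.* Let $g'=J_G(z^n)^Te_n=J_\chi(z^n)^Tg_n$. We have $\|g'\|\le1.02\sigma_1t_n$. Together with (13) for $v=z^n$, this gives $\|z^n-\alpha g'\|\le\|z^n\|$.

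By (2), $z^{n+1}$ is within $3\tau\alpha\|g_n\|$ of $z^n-\alpha g'$. Summing over the steps,

$$\|z^{n+1}\|\le\|z^0\|+24\tau kr\le0.23r .$$

Thus $\|x_{n+1}\|\le r/4$, which closes the induction.

Finally, (12) and (14) give $t_{n+1}^2\le t_n^2-\alpha t_n^4/r^2$, hence $t_n^{-2}\ge\alpha n/r^2$. If the iteration never stops, the finite length of the path gives convergence, and the limit has zero residual. $\blacksquare$

### A.6 Proof of Proposition 12

In an exact chart, $\|J_Gv\|\ge(1-\tau)\|J^\star v\|$ and $\|J_\chi\|\le1+\tau$. So $\sigma_k(x)\ge\sigma_k(x^\star)/\kappa$ on $\mathcal B(x^\star,r/2)$. Here $\sigma_k(x)=d\min_i|x_i|^{d-1}$.

Let $b=\min_i|x_i^\star|$, which is almost surely positive. Moving the corresponding coordinate towards zero shows that $r/2<b$ and $(1-r/(2b))^{d-1}\ge1/\kappa$. Since $\log\kappa\le3\tau$, we get $r\le6\tau b/(d-1)$.

For $a\le1$ we have $\mathbb P(|x_i^\star|\le as)\ge0.48a$. Taking $a=4\eta/k$ gives

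$$\mathbb P(b\le4\eta s/k)\ge1-e^{-1.92\eta}>\eta.\qquad\blacksquare$$
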